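# Geometric upper bounds and a square-root law for the steady-state occupancy of balanced processing networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bipartite networks of identical exponential servers in which each dispatcher sends its Poisson stream of tasks to the shortest compatible queue, breaking ties uniformly at random. Suppose that every dispatcher has at least $d$ servers and that uniformly random routing would load no server above $\rho<1$. We prove that the mean steady-state occupancy is at most a geometric sequence whose ratio is the Erlang C formula for $d$ servers, which is at most $\rho^{\sqrt d}$. No expansion or symmetry is required. Disjoint pools of $d$ servers suggest that the exponent should be $d$, but we show that $\sqrt d$ is the correct order when $d$ is large and $1-\rho\le c/\sqrt d$ for a small constant $c$. The extremal networks have dispatcher degrees between $d$ and $O(d^{3/2})$, and random routing would load all their servers equally. In this range of parameters the worst-case mean waiting time has order $1/((1-\rho)\sqrt d)$, and the waiting probability can stay bounded away from zero even in biregular graphs with equal arrival rates.

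*Key words:* load balancing in networks, compatibility graph, geometric upper bounds, Erlang C formula.

## 1 Introduction

The delay in a system with many servers depends strongly on the rule that assigns tasks to them; see [1] for a survey. The basic example is a *pool*, in which one dispatcher feeds $d$ identical servers using Join-the-Shortest-Queue (JSQ). At load $\rho$ per server, random routing gives the mean waiting time $\rho/(1-\rho)$, and JSQ divides it by $d$ in the limit $\rho\to1$ [4, 5]. When $1-\rho$ has order $d^{-1/2}$, only a fraction $O(d^{-1/2})$ of the tasks wait at all [2].

When a task can only be served where its data is stored, the pools are replaced by the overlapping neighborhoods of a bipartite graph. For JSQ, such networks are known to approach the performance of a fully flexible system if every large set of servers is compatible with almost all the traffic [10, 12]. Rutten and Mukherjee [11] removed this expansion condition for the policy that samples a fixed number of compatible servers. They work at a fixed load, and their error bound is an inverse power of the logarithm of the degree. For JSQ without connectivity assumptions, the only upper bound that we know is the comparison with random routing [10], which ignores the degrees.

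Goldsztajn and Ferragut [8] proved geometric *lower* bounds for the occupancy, that is, for the fraction of servers with at least $i$ tasks. Their argument gives each dispatcher private full-speed copies of its servers. This turns the network into disjoint pools and can only shorten the queues.

In this paper we ask what happens if the capacity of each server is *divided* among its dispatchers instead of being copied. Call a network balanced if random routing would give all the servers the same load $\rho$. Dividing capacity in proportion to the randomly routed traffic then produces disjoint pools of load $\rho$. Since this only forbids sharing, one expects it to lengthen the queues. Is a balanced network in which every dispatcher has at least $d$ servers always as good as a pool of $d$ servers? If not, how much does this flexibility guarantee?

The first answer is no, and the guarantee in heavy traffic is that of a pool of about $\sqrt d$ servers. We prove that the mean occupancy of every such network is bounded by a geometric sequence with the Erlang C formula as its ratio. It follows that JSQ divides the waiting time of random routing by at least $\sqrt d$, at every load. For large $d$ and $1-\rho\le c/\sqrt d$, we construct balanced networks with unequal degrees in which it gains only a factor $O(\sqrt d)$. In the same range, we construct biregular networks in which a constant fraction of the tasks wait.

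The upper bound comes from linear inequalities for the law of a random neighborhood, in the spirit of the occupancy method of extremal combinatorics [3]. The constructions use the fluctuations inside pools to push tasks towards servers that already have longer queues.

Section 2 describes the model and Section 3 states the results. Section 4 collects two tools, Sections 5 to 7 prove the theorems, and Section 8 concludes. Appendix A contains the proofs of the auxiliary results.

## 2 Model description

We use the model of [8] with identical servers. A *network* is a finite bipartite graph $G=(D,S,E)$ without isolated nodes, together with arrival rates $\lambda:D\to(0,\infty)$. We write $\mathcal N(\cdot)$ for neighborhoods and $\deg(\cdot)$ for degrees. Dispatcher $e\in D$ receives a Poisson stream of rate $\lambda(e)$ and sends each task to a shortest queue in $\mathcal N(e)$, chosen uniformly among ties. Each server works in order of arrival, service times are exponential with mean one, and all these primitives are independent.

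**Definition 1.** Let
$$\rho(u):=\sum_{e\in\mathcal N(u)}\frac{\lambda(e)}{\deg(e)}$$
be the load of server $u$ under uniformly random routing. The network has *load at most $\rho$* if $\rho(u)\le\rho$ for all $u$. It is *balanced with load $\rho$* if $\rho(u)=\rho$ for all $u$. It is *biregular* if all dispatchers have the same degree and arrival rate and all servers have the same degree.

Biregular networks are balanced. Throughout, $0<\rho<1$ and $\varepsilon:=1-\rho$. If the load is at most $\rho$, then $\sum_{\mathcal N(e)\subset U}\lambda(e)<|U|$ for every nonempty $U\subset S$. This condition makes the queue length process ergodic [6, Theorem 2.5].

### 2.1 Steady-state occupancy

Let $X$ be the stationary vector of queue lengths. The *steady-state occupancy* is
$$q(i):=\frac1{|S|}\sum_{u\in S}\mathbf 1\{X(u)\ge i\}.$$
We call a server *$i$-short* if it has fewer than $i$ tasks, and just *short* when $i$ is clear.

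Upcrossings and downcrossings of a level occur at the same rate in steady state. Hence
$$\text{tasks join } u \text{ while it has } k \text{ tasks at mean rate } \mathbb P(X(u)=k+1). \tag{1}$$
In a balanced network this gives $\mathbb E q(1)=\rho$, and the probability that a task waits is $\mathbb E q(2)/\rho$. By Little's law, the mean waiting time is $W=\rho^{-1}\sum_{i\ge2}\mathbb E q(i)$.

The Erlang C formula $C(d,\rho)$ is the waiting probability in an M/M/$d$ queue with load $\rho$ per server. It can be written as
$$\frac1{C(d,\rho)}=1+\varepsilon\sum_{k=1}^d s_k,\qquad s_k:=\prod_{l=0}^{k-1}\frac{d-l}{\rho d}. \tag{2}$$
The following elementary estimates are proved in Appendix A.

**Proposition 1.** *We have $C(d,\rho)\le\min\{\rho^{\sqrt d},\,[\rho\exp(1-\rho)]^d\}$.*

## 3 Main results

The first result holds for networks of any size and shape.

**Theorem 1.** *Suppose that the network has load at most $\rho$ and that every dispatcher has degree at least $d$. Then*
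$$\mathbb E q(i+1)\le\rho\,[C(d,\rho)]^i\qquad\text{for all } i\ge0.$$

Random routing gives equality for $d=1$. For any $d$, a single pool attains the bound for $i=1$ within a factor $1-\rho$. Indeed, the law $(p_k)$ of its number of idle servers satisfies $\rho d\,p_{k+1}\le(d-k)p_k$, so $p_0\ge1/\sum_{k=0}^ds_k\ge\varepsilon C(d,\rho)$.

**Example 1.** Take a biregular network with dispatcher degree $d$, server degree $k$ and load $\rho$. Both flexibility metrics of [8] equal $d$. Combining [8, Theorem 1] with Theorem 1 gives
$$\frac1d\Big(\frac\rho k\Big)^{di}\le\mathbb E q(i)\le\rho\,[\rho\exp(1-\rho)]^{d(i-1)}\qquad\text{for all } i\ge\frac{k}{\rho d}.$$
For fixed $\rho$ and $k$, the occupancy is therefore exponentially small in $di$, whatever the graph.

For the waiting time, the minimum degree can be replaced by an average. Let $h_G$ be the harmonic mean of the degree seen by a task:
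$$\frac1{h_G}:=\frac{\sum_{e}\lambda(e)/\deg(e)}{\sum_e\lambda(e)}.$$
For equal arrival rates, $1/h_G$ is the average inverse degree used in [11].

**Theorem 2.** *Every balanced network with load $\rho$ satisfies*
$$W\le\frac1{1-\rho}\sqrt{\frac2{\rho\,h_G}}.$$

The next result shows that these square roots cannot be removed.

**Theorem 3.** *There are absolute constants $c,K,d_0>0$ such that the following hold whenever $d\ge d_0$ and $0<1-\rho\le c/\sqrt d$.*

*(a) There is a sequence of balanced networks with load $\rho$ and dispatcher degrees in $[d,Kd^{3/2}]$ whose occupancies satisfy*
$$\liminf_{n\to\infty}\mathbb E q_n(i+1)\ge\big(1-d^{-1/2}\big)\rho^{K\sqrt d\,i}\qquad\text{for all } i\ge0.$$
*Moreover, the $n$th network has a server $u$ with $\mathbb P(X(u)\ge n)\ge1-d^{-1/2}$.*

*(b) There is a biregular network with dispatcher degree $d$ and load $\rho$ such that $\mathbb E q(2)\ge c$.*

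These networks have large server degrees, and most of their dispatchers have small arrival rates.

Part (b) answers the first question of the introduction, since a pool has $\mathbb E q(2)=O(d^{-1/2})$ at $1-\rho=c/\sqrt d$ by [2]. Part (a) exhibits diverging queues, a phenomenon found in [7] at servers that random routing would overload. Here random routing would make every server an M/M/1 queue of load $\rho$, so the divergence is caused by JSQ itself.

**Theorem 4.** *Let $W^*(d,\rho)$ be the supremum of $W$ over balanced networks with load $\rho$ and all dispatcher degrees at least $d$. Then*
$$W^*(d,\rho)\le\frac{\rho}{(1-\rho)\sqrt d}.$$
*If $d\ge d_0$ and $1-\rho\le c/\sqrt d$, then also $W^*(d,\rho)\ge c'/((1-\rho)\sqrt d)$ for an absolute constant $c'>0$.*

*Proof.* Theorem 1 and Proposition 1 give $W\le1/(\rho^{-\sqrt d}-1)$, and $\rho^{-\sqrt d}-1\ge\sqrt d\,\varepsilon/\rho$ by Bernoulli's inequality. Theorem 3(a) and Fatou's lemma give $W^*\ge(1-d^{-1/2})/(\rho^{-K\sqrt d}-1)$. The denominator is $O(\varepsilon\sqrt d)$ because $\varepsilon\sqrt d\le c$. ∎

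## 4 Monotonicity and concentration

We construct the process from independent Poisson processes of arrivals and of potential departures, the latter with rate one at each server. An arrival at $e$ carries a uniformly random ordering of $\mathcal N(e)$ and joins the first shortest queue in that ordering. The following monotonicity is known; see [7, 11].

**Lemma 1.** *Two copies of the process that start from states $x\le y$ and use the same points stay ordered, and the difference between their total numbers of tasks does not increase. The order is also preserved if the larger copy receives additional arrivals.*

In particular, adding dispatchers or raising arrival rates stochastically increases $X$. The second tool is only needed for Theorem 3. Its proof compares the stationary process with one that starts empty, an idea that we take from [11].

**Lemma 2.** *Consider a balanced network with load $\rho$ and dispatcher degrees at most $\Delta$. Let $F(X)$ be the number of $i$-short servers in a fixed subset of $S$. Then*
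$$\mathbb E\big|F(X)-\mathbb E F(X)\big|\le K_1|S|^{2/3},$$
*where $K_1$ depends only on $\rho$, $\Delta$ and $i$.*

Both lemmas are proved in Appendix A.

We also use a standard drift inequality. Let $\mathcal L$ be the generator, and let $V\ge0$ have bounded increments. Then
$$\mathbb E[\mathcal LV(X)]\ge0. \tag{3}$$
This follows by dividing Dynkin's formula at time $t$ by $t$ and letting $t\to\infty$.

## 5 Proof of Theorem 1

We may assume that the network is balanced. Otherwise, take $d$ disjoint copies of it. For each $u$ with $\rho(u)<\rho$, add a dispatcher of rate $d(\rho-\rho(u))$ whose neighborhood consists of the $d$ copies of $u$. The result is balanced, and by Lemma 1 its mean occupancy is at least the original one.

Since $\mathbb E q(1)=\rho$, it suffices to fix $i\ge1$ and prove that
$$\mathbb E q(i+1)\le C(d,\rho)\,\mathbb E q(i). \tag{4}$$

Call the first $d$ servers in the ordering of a task its *sample*. Tasks with a given sample $A$ arrive at rate
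$$\lambda_A:=\sum_{e:\,A\subset\mathcal N(e)}\lambda(e)\Big/\binom{\deg(e)}d.$$
By balance, $\sum_{A\ni u}\lambda_A=a:=\rho d$ for all $u$, and $\sum_A\lambda_A=\rho|S|$.

Let $N_A$ be the number of $i$-short servers in $A$. Let $N$ be the value of $N_A$ in the state $X$, where $A$ is independent of $X$ and chosen with probability proportional to $\lambda_A$. Then
$$\mathbb E[d-N]=d\,\mathbb E q(i)\qquad\text{and}\qquad\mathbb E q(i+1)\le\rho\,\mathbb P(N=0). \tag{5}$$
The inequality follows from (1), since a task can join a server with at least $i$ tasks only if its sample has no short server.

The main step is to show that
$$\mathbb E\big[(d-N)\mathbf 1\{N\le k\}\big]\le a\,\mathbb P(N\le k+1)\qquad\text{for } 0\le k<d. \tag{6}$$
To this end, consider the function
$$V(x):=\frac1a\sum_A\lambda_A\,(k+1-N_A)^++\sum_{u}(x(u)-i)^+.$$
Define also
$$\phi_u:=\frac1a\sum_{A\ni u}\lambda_A\mathbf 1\{N_A\le k+1\}\le1.$$
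A task that joins $u$ increases $V$ by $0$, $\phi_u$ or $1$, according as $x(u)<i-1$, $x(u)=i-1$ or $x(u)\ge i$.

*Arrivals.* Consider a task with dispatcher $e$ and sample $A$. If $N_A=0$, then $V$ increases by at most one. Suppose that $N_A\ge1$. Then $V$ changes only if the shortest queue in $\mathcal N(e)$ has length $i-1$. In that case all the short servers of $\mathcal N(e)$ are tied, so the task joins a uniformly chosen short server of $A$. Arrivals therefore contribute to $\mathcal LV$ at most
$$\sum_A\lambda_A\mathbf 1\{N_A=0\}+\sum_{u\text{ short}}\phi_u\sum_{A\ni u}\frac{\lambda_A}{N_A}.$$

Fix a short server $u$. Both $1/N_A$ and $\mathbf 1\{N_A\le k+1\}$ are nonincreasing functions of $N_A$. Chebyshev's sum inequality, with the probability weights $\lambda_A/a$ on the sets $A\ni u$, gives
$$\phi_u\sum_{A\ni u}\frac{\lambda_A}{N_A}\le\sum_{A\ni u}\frac{\lambda_A\mathbf 1\{N_A\le k+1\}}{N_A}.$$
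When we sum over the short servers, each $A$ appears $N_A$ times. Thus arrivals contribute at most $\sum_A\lambda_A\mathbf 1\{N_A\le k+1\}$.

*Departures.* A departure from a short server does not change $V$. A departure from $u$ with $x(u)=i$ decreases $V$ by $a^{-1}\sum_{A\ni u}\lambda_A\mathbf 1\{N_A\le k\}$. If $x(u)>i$, it decreases $V$ by one, which is at least as much. Thus departures contribute at most
$$-\frac1a\sum_A\lambda_A(d-N_A)\mathbf 1\{N_A\le k\}.$$
Adding the two contributions and applying (3) proves (6).

Now let $F_k:=\mathbb P(N\le k)$. Then (6) reads
$$(d-k)F_k+\sum_{l<k}F_l\le aF_{k+1}\qquad\text{for } 0\le k<d.$$
The sequence $F_k^*:=1+\varepsilon\sum_{l=1}^ks_l$ satisfies these relations with equality, because $(d-l)s_l=as_{l+1}$ and $d=a+\varepsilon as_1$. All coefficients are nonnegative, so induction gives $F_k\ge F_0F_k^*$ for all $k$. Using the relation for $k=d-1$ and then (2), we get
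$$\mathbb E[d-N]=\sum_{l<d}F_l\ge F_0\sum_{l<d}F^*_l=aF_0F_d^*=\frac{aF_0}{C(d,\rho)}.$$
Together with (5), this proves (4). ∎

## 6 Proof of Theorem 2

Fix $t>0$, and put $\phi(y):=(1-y/t)^+$ and $\psi(y):=\int_y^\infty\phi$. Fix also $i\ge1$. Let $f_e$ be the fraction of servers in $\mathcal N(e)$ that are $i$-short, and let $p_e$ be the fraction with exactly $i-1$ tasks. The weights $\theta(e,u):=\lambda(e)/(\rho\deg(e))$ sum to one over $e\in\mathcal N(u)$. Define
$$V:=\frac1\rho\sum_e\lambda(e)\psi(f_e)+\sum_u(x(u)-i)^+,$$
$$\phi_u:=\sum_{e\in\mathcal N(u)}\theta(e,u)\phi(f_e),\qquad\kappa_u:=\sum_{e\in\mathcal N(u)}\frac{\theta(e,u)}{2t\deg(e)}.$$

Since $\phi$ is $t^{-1}$-Lipschitz, an increase of $x(u)$ from $i-1$ to $i$ raises $V$ by at most $\phi_u+\kappa_u$. A decrease from $i$ to $i-1$ lowers $V$ by at least $\phi_u-\kappa_u$. By (1), the terms $\kappa_u$ contribute $2\sum_u\kappa_u\mathbb P(X(u)=i)$ to the mean drift. We now bound the other terms.

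A server $u$ with $i-1$ tasks receives tasks at rate at most $\rho\sum_e\theta(e,u)/f_e$. By Chebyshev's sum inequality, as in Section 5, arrivals contribute at most
$$\sum_{e:f_e=0}\lambda(e)+\sum_{e:f_e>0}\lambda(e)\frac{p_e}{f_e}\phi(f_e)\le\sum_e\lambda(e)(1-f_e+p_e)\phi(f_e).$$
Here we used $\phi(0)=1$ and $p_e/f_e\le p_e+1-f_e$.

Apart from the term $\kappa_u$, a departure from a server with $x(u)\ge i$ lowers $V$ by at least $\rho\phi_u+\varepsilon\mathbf 1\{x(u)>i\}$. Moreover,
$$\sum_{u:\,x(u)\ge i}\rho\phi_u=\sum_e\lambda(e)(1-f_e)\phi(f_e).$$
Hence (3) yields
$$\varepsilon|S|\,\mathbb E q(i+1)\le\sum_e\lambda(e)\,\mathbb E[p_e\phi(f_e)]+2\sum_u\kappa_u\mathbb P(X(u)=i).$$

Sum this over $i\ge1$. For each $e$, the sum of the terms $p_e\phi(f_e)$ is a lower Riemann sum for $\phi$, so it is at most $t/2$. Also, $2\sum_u\kappa_u=|S|/(th_G)$. Therefore
$$\varepsilon\rho W\le\frac{\rho t}2+\frac1{th_G},$$
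and optimizing over $t$ completes the proof. ∎

## 7 Proof of Theorem 3

In a heavily loaded pool, the number of short servers fluctuates on the scale of its own mean. In a random set of servers drawn from many pools, this number is concentrated. Consider a dispatcher that sees half of a pool and an equally large random set. By convexity, it favors the random set, even if that set has slightly fewer short servers on average. We chain such dispatchers until short servers are very rare, and then use one dispatcher type of large degree to move to the next queue length.

Throughout this section, $\gamma>0$ is a sufficiently small absolute constant.

### 7.1 Fluctuations in a pool

Here a *pool* is a set $Q$ of servers that is the neighborhood of some dispatcher, called its *local dispatcher*. Other dispatchers may also use $Q$. If $Q$ has $m$ servers and its local dispatcher has rate $\lambda$, we consider the condition
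$$\gamma^{-1}\le\nu\le\sqrt{\gamma m}\qquad\text{and}\qquad\lambda\ge(1-\gamma/\nu)m. \tag{7}$$

**Lemma 3.** *Let $N$ be the number of $i$-short servers in $Q$ in steady state. Let $B$ be the event that some server of $Q$ has fewer than $i-1$ tasks. If (7) holds and $\mathbb E N\le\nu$, then*
$$\mathbb P(B)\le\frac{2\gamma}\nu,\qquad\mathbb P(N=0)\ge\frac1{12\nu},\qquad\mathbb E\Big[\frac{0.9\nu}{0.9\nu+N}\Big]\ge0.525.$$

*Proof.* On $B$, the local dispatcher sends its tasks to servers with fewer than $i-1$ tasks. By (1), $\lambda\mathbb P(B)\le\mathbb E N$. Hence $\mathbb P(B)\le2\nu/m\le2\gamma/\nu$.

Let $p_k:=\mathbb P(N=k)$. The count $N$ moves in unit steps and increases at rate at most $m$. It decreases at rate at least $\lambda$ when $N\ge1$ and $B$ fails. Equating crossing rates gives $\lambda\mathbb P(N=k+1,B^c)\le mp_k$, and thus
$$p_{k+1}-p_k\le(\gamma/\nu)\,p_{k+1}+\mathbb P(N=k+1,B).$$
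Summing these inequalities, we obtain
$$p_l\le p_k+3\gamma/\nu\qquad\text{for all } k<l. \tag{8}$$
Markov's inequality and (8) give $1/2\le\mathbb P(N<2\nu)\le3\nu(p_0+3\gamma/\nu)$, which proves the second claim.

For the third claim, let $\tilde p_k:=\min_{l\le k}p_l$ and $b:=\sum_k\tilde p_k$. By (8),
$$b\ge\mathbb P(N<\nu/\sqrt\gamma)-(\nu/\sqrt\gamma+1)\,3\gamma/\nu\ge1-7\sqrt\gamma.$$
The law $\tilde p/b$ is nonincreasing, so it is a mixture of uniform laws on initial segments of the nonnegative integers. Equivalently, it is the law of $\lfloor\xi Z\rfloor$, where $\xi$ is uniform on $[0,1]$ and $Z$ is an independent positive integer. Its mean $(\mathbb E Z-1)/2$ is at most $\nu/b$, so $\mathbb E Z\le\nu(2/b+\gamma)$.

The function $g(y):=0.9/(0.9+y)$ is decreasing and convex. By Jensen's inequality,
$$\mathbb E g(N/\nu)\ge b\,\mathbb E g(\xi Z/\nu)\ge b\int_0^1g\big((2/b+\gamma)y\big)\,dy.$$
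As $\gamma\to0$, the right side tends to $0.45\log(29/9)>0.526$. ∎

### 7.2 Layers and links

A *layered network* is a finite sequence of disjoint sets of servers, called layers. Each layer is partitioned into pools of equal size.

Consecutive layers $L$ and $L'$ are joined by a *link* with parameters $(k,t,\Lambda)$. The link has one dispatcher for each set $A\cup A'$, where $A$ is a $k$-subset of a pool of $L$ and $A'$ is any $t$-subset of $L'$. These dispatchers have equal rates that sum to $\Lambda$. If the pools of $L$ have size $m$, we use two types of link:

- a *half link* has $t=\lfloor m/2\rfloor$ and $k=m-t$;
- a *lifting link* has $t=d$ and $k=m$.

The local dispatchers are given the rates that make the network balanced with load $\rho$. We will check that these rates are positive. By symmetry, $y_L(i):=\mathbb P(X(u)<i)$ is the same for all $u\in L$.

Let $\omega$ be the long-run fraction of the tasks of a link that join $L'$. Let $U$ be the union of $L'$ and all later layers. By balance, the dispatchers whose neighborhoods lie inside $U$ have total rate $\rho|U|-\Lambda t/(k+t)$. Since $U$ completes tasks at rate at most $|U|$,
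$$\omega\le\frac t{k+t}+\frac{\varepsilon|U|}\Lambda. \tag{9}$$

In the next two lemmas, all layer sizes and link rates are proportional to a parameter $M$, and everything else is fixed. By Lemma 2, the fraction of $i$-short servers in a layer $L$ differs from $y_L(i)$ by a quantity that tends to zero in probability as $M\to\infty$. The lemmas hold for all sufficiently large $M$.

**Lemma 4.** *Let $L$ and $L'$ be joined by a half link with $\varepsilon|U|\le\Lambda/100$. Suppose that the pools of $L$ satisfy (7) with $\nu=mf$. If $y_L(i)\le f$, then $y_{L'}(i)\le0.95f$.*

*Proof.* Suppose that $y_{L'}(i)>0.95f$. With probability at least $1-\gamma$, a fraction at least $0.94f$ of $L'$ is short.

A task of the link sees the state $X$, and its sets $A$ and $A'$ are uniform and independent of $X$. Let $N$ and $B$ refer to the pool that contains $A$. Let $N_A$ and $N'$ count the short servers in $A$ and $A'$.

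Given a state with the above property, $N'$ is hypergeometric with mean at least $0.94ft\ge0.93fk$, and its variance is at most its mean. Since $fk\ge\nu/2\ge1/(2\gamma)$, Chebyshev's inequality gives $\mathbb P(N'<0.9fk)=O(\gamma)$.

If $B$ fails and $N'\ge1$, the task joins $L'$ with probability at least $N'/(N_A+N')$. Moreover, $\mathbb E[N_A\mid N]=kN/m$. Jensen's inequality and Lemma 3 now give
$$\omega\ge\mathbb E\Big[\frac{0.9fk}{0.9fk+N_A}\Big]-O(\gamma)\ge\mathbb E\Big[\frac{0.9\nu}{0.9\nu+N}\Big]-O(\gamma)>0.51.$$
This contradicts (9). ∎

**Lemma 5.** *Let $0<f\le1$. Let $L$ and $L'$ be joined by a lifting link with $m\ge50d/f$ and $\varepsilon|U|\le f\Lambda/100$. Suppose that the dispatchers compatible with any given server of $L'$ have total rate at most $2d$. If $y_L(i)\le1/(4m)$, then $y_{L'}(i+1)\le f$.*

*Proof.* Suppose that $y_{L'}(i)>f/(4d)$, and consider a task of the link. With probability at least $3/4$, a fraction at least $f/(5d)$ of $L'$ is $i$-short. With probability at least $3/4$, the pool $A$ has no $i$-short server.

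Given both events, $A'$ contains an $i$-short server with probability at least $1-(1-f/(5d))^d\ge f/10$, and then the task joins $L'$. Hence $\omega\ge f/20$. But (9) gives $\omega\le f/50+f/100$, a contradiction.

Therefore $y_{L'}(i)\le f/(4d)$. For $u\in L'$, (1) gives $\mathbb P(X(u)=i)\le2d\,\mathbb P(X(u)=i-1)$. Thus $y_{L'}(i+1)\le(1+2d)\,y_{L'}(i)\le f$. ∎

### 7.3 Proof of part (a)

*Parameters.* Let $f_s:=0.95^{s-1}\sqrt{\gamma/d}$, and let $r$ be the first index with $f_r\le f_1/(250d)$. Then $r=O(\log d)$. For $s<r$, define
$$m_s:=\max\{d,\lceil1/(\gamma f_s)\rceil\},\qquad\nu_s:=m_sf_s,\qquad\ell_s:=\lceil4\nu_s/\gamma\rceil.$$
Define also $m_r:=\lfloor1/(4f_r)\rfloor$ and $\ell_r:=\lceil4/f_1\rceil$.

If $d_0$ is large enough, then $m_1=d$, $\ell_1\ge4/f_1$ and $m_r\ge50d/f_1$. Moreover,
$$\gamma^{-1}\le\nu_s\le\max\{df_s,2/\gamma\}\le\sqrt{\gamma d}\le\sqrt{\gamma m_s}\qquad\text{for } s<r.$$
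All the $m_s$ lie between $d$ and $O(d^{3/2})$. Since the $f_s$ decrease geometrically,
$$\ell:=\sum_{s=1}^r\ell_s=O(\sqrt d).$$
Choose $c$ so that $\varepsilon\le c/\sqrt d$ implies $\varepsilon\le1/(800\ell)$. The construction itself only uses $\varepsilon\le1/(400\ell)$.

*The network.* Take a rational $z\in[1-200\ell\varepsilon,\,1-100\ell\varepsilon]$, and note that $z\ge1/2$. Put $w_i:=Mz^{i-1}$ for $1\le i\le n$. Here $M$ is large and such that every $w_i$ is a multiple of every $m_s$.

The network consists of $n$ consecutive blocks of $r$ layers each. Layer $s$ of block $i$ has $\ell_sw_i$ servers, in pools of size $m_s$. The layers within block $i$ are joined by half links of rate $w_i$. Block $i$ is joined to block $i+1$ by a lifting link of rate $w_i/f_1$. All dispatcher degrees lie between $d$ and $O(d^{3/2})$.

*The hypotheses of the lemmas.* We check four properties.

1. Consider layer $s<r$ of block $i$. Under random routing, each of its two links sends it a total rate of at most $w_i$. For an incoming lifting link, this holds because $(w_{i-1}/f_1)(d/m_r)\le w_{i-1}/50$. The links thus load each server by at most $2/\ell_s\le\gamma/(2\nu_s)$. Since also $\varepsilon\le\gamma/(2\nu_s)$, the pools satisfy (7) with $\nu=\nu_s$.

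2. In layer $r$, the links load each server by at most $(1+1/f_1)/\ell_r\le1/2<\rho$. So the local rates are positive there too.

3. Blocks $i,\dots,n$ together have at most $\ell w_i/(1-z)\le w_i/(100\varepsilon)$ servers. This gives the bounds on $\varepsilon|U|$ in Lemma 4, and in Lemma 5 with $f=f_1$.

4. Consider a server in the first layer of block $i\ge2$. Its local and half link dispatchers have degree $d$, so by balance their total rate is at most $d$. Its lifting link dispatchers have total rate $(w_{i-1}/f_1)\,d/(\ell_1w_i)\le d$.

*The induction.* The mean number of idle servers in the network is $\varepsilon|S|\le w_1/100$. The first layer has at least $w_1/f_1$ servers, so it satisfies $y(1)\le f_1$.

Suppose that the first layer of block $i$ satisfies $y(i)\le f_1$. Repeated use of Lemma 4 shows that layer $s$ of this block satisfies $y(i)\le f_s$ for all $s\le r$. Since $f_r\le1/(4m_r)$, Lemma 5 then shows that the first layer of block $i+1$ satisfies $y(i+1)\le f_1$. There are finitely many steps, so a single large $M$ works for all of them.

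Every server of block $i$ therefore has at least $i$ tasks with probability at least $1-f_1\ge1-d^{-1/2}$. This proves the last assertion of part (a), and it gives
$$\mathbb E q_n(i+1)\ge\big(1-d^{-1/2}\big)\frac{z^i-z^n}{1-z^n}\qquad\text{for } 0\le i<n.$$
Finally, $z\ge\exp(-400\ell\varepsilon)\ge\rho^{400\ell}$ and $\ell=O(\sqrt d)$. Letting $n\to\infty$ proves part (a). ∎

### 7.4 Proof of part (b)

First let $\rho$ be rational, with $\varepsilon\le1/(400\ell)$. Let $r'<r$ be the last index with $df_{r'}\ge1/\gamma$. Then $m_s=d$ for all $s\le r'$, and $\nu_{r'}\le2/\gamma$.

Keep only layers $1,\dots,r'$ of the first block and the half links between them. Enlarge the last of these layers to $\lfloor1/(200\varepsilon)\rfloor w_1\ge2\ell w_1$ servers, and choose the local rates to keep the network balanced.

Now every dispatcher has degree $d$. The last layer contains at least half of the servers, and $|S|\le w_1/(100\varepsilon)$. Enlarging a layer only raises its local rates, so (7) still holds in all layers.

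The induction above gives $y(1)\le f_{r'}$ in the last layer. By Lemma 3, each of its pools is fully busy with probability at least $1/(12\nu_{r'})\ge\gamma/24$. The local dispatchers of these pools have total rate at least $|S|/4$. Hence (1) gives $\mathbb E q(2)\ge\gamma/96$.

All arrival rates are rational, so we can split each dispatcher into copies that have a common rate. This does not change the queue length process. Balance then forces all servers to have the same degree, so the network is biregular.

For a general $\rho$ with $\varepsilon\le1/(800\ell)$, apply this construction to a rational $\rho'\le\rho$ with $1-\rho'\le1/(400\ell)$. Then multiply the common arrival rate by $\rho/\rho'$. By Lemma 1, $\mathbb E q(2)$ does not decrease. Taking $c\le\gamma/96$ completes the proof. ∎

## 8 Conclusion

If random routing has load at most $\rho<1$ and every dispatcher has at least $d$ servers, then the mean occupancy under JSQ decays at least geometrically, with the Erlang C formula as its ratio. For large $d$ and $1-\rho\le c/\sqrt d$, the logarithm of this ratio has the best possible order. In that range, overlapping neighborhoods can be much worse than disjoint pools.

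Some cases remain open. The networks in Theorem 3(a) have unequal degrees, and we have not determined the worst-case waiting time of biregular networks as $\rho\to1$. For $1-\rho$ much larger than $d^{-1/2}$, we have shown that Theorem 1 is nearly attained only for $i=1$. Finally, the constructions exploit uniform tie-breaking, and other tie-breaking rules may have better guarantees.

## Appendix A. Additional proofs

*Proof of Proposition 1.* Let $\pi_k:=\prod_{l<k}(1-l/d)$, which vanishes for $k>d$. Let $\tau$ be a positive integer random variable with $\mathbb P(\tau\ge k)=\pi_k$. Since $s_k=\pi_k\rho^{-k}$, summation by parts turns (2) into
$$1/C(d,\rho)=\mathbb E[\rho^{-\tau}].$$
The identity $\pi_k-\pi_{k+1}=k\pi_k/d$ gives $\sum_{k\ge1}k\pi_k=d$. Also, $\pi_k\pi_l\ge\pi_{k+l-1}$. Hence
$$(\mathbb E\tau)^2=\sum_{k,l\ge1}\pi_k\pi_l\ge\sum_{k\ge1}k\pi_k=d,$$
and Jensen's inequality gives the first bound.

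For the second bound, note that $\mathbb E[\rho^{-\tau}]\ge s_k$ for every $k\le d$. With $k=\lceil\varepsilon d\rceil$,
$$\log s_k=\sum_{l<k}\log\frac{1-l/d}\rho\ge d\int_0^\varepsilon\log\frac{1-y}\rho\,dy=-d(\log\rho+\varepsilon).\qquad∎$$

*Proof of Lemma 1.* A potential departure preserves the order. If it removes a task from the smaller copy, it also removes one from the larger copy.

An arrival adds one task to each copy. It could only break the order if, in the smaller copy, it joined a server $u$ with $x(u)=y(u)$. But then $u$ is also the first shortest queue in the state $y$, so the task joins $u$ in both copies. Additional arrivals to the larger copy clearly preserve the order. ∎

*Proof of Lemma 2.* Write $n=|S|$. Drive a stationary copy $X_t$ and an initially empty copy $Y_t$ with the same points, so that $Y_t\le X_t$. Since $\sum_u\mathbb P(X_t(u)>0)=\rho n$,
$$\frac d{dt}\,\mathbb E\sum_uY_t(u)=\rho n-\sum_u\mathbb P(Y_t(u)>0)=\sum_u\mathbb P\big(Y_t(u)=0<X_t(u)\big).$$
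By Theorem 1 with $d=1$, the integral of this quantity over $t\ge0$ is at most $\mathbb E\sum_uX(u)\le\rho n/\varepsilon$.

The dispatchers compatible with $u$ have total rate at most $\Delta$. Suppose that $Y_t(u)<i\le X_t(u)$. With conditional probability at least $\exp(-\Delta-1)/i!$, during the next unit of time these dispatchers receive no task and $u$ has exactly $Y_t(u)$ potential departures. In that case $Y_{t+1}(u)=0<X_{t+1}(u)$. It follows that
$$\int_0^\infty\mathbb E\big|F(Y_t)-F(X_t)\big|\,dt\le K_2n,$$
where $K_2$ depends only on $\rho$, $\Delta$ and $i$. Hence there is $t\le n^{1/3}$ with $\mathbb E|F(Y_t)-F(X_t)|\le K_2n^{2/3}$.

The Poincaré inequality for Poisson processes [9, Theorem 18.7] bounds the variance of a square-integrable functional by the mean squared effect of adding one point, integrated against the intensity measure. By Lemma 1, one added point changes $F(Y_t)$ by at most one. The total intensity on $[0,t]$ is at most $2nt$, so $\operatorname{Var}F(Y_t)\le2n^{4/3}$. The triangle inequality gives the claim with $K_1=2K_2+\sqrt2$. ∎
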